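# The optimal admission threshold in observable queues with general interarrival and service times

Claude

*Autonomous unpublished manuscript*

Borgs, Chayes, Doroudi, Harchol-Balter and Xu expressed the optimal admission threshold of an observable M/M/1 queue through the Lambert W function. We extend their formula to the GI/GI/1 queue, assuming light tails (a Cramér condition) and a strong nonlattice condition. For all sufficiently large customer valuations, the best threshold on the number in system is $\lceil x+O(e^{-\delta x})\rceil$. Here $x$ is an explicit Lambert W expression, or a square root at load one, whose coefficients come from the random walk associated with the queue. The error bound depends only on the constants in our assumptions, so it remains uniform as the load crosses one. We also find the optimal earning rate and the growth of the threshold. Examples show that the error term cannot be deleted and that finitely many moments cannot replace the tail assumption.

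Key words: admission threshold, GI/GI/1 queue, state dependent pricing, Lambert W function, ladder heights

## 1. Introduction

A firm operates one server for customers who value service at $V$ and lose $c$ per unit of time in the system. Arrivals see how many customers are present, and the firm turns them away once this number reaches a threshold $k$. A higher threshold loses fewer customers but creates more delay. Naor [13] studied this tradeoff for social welfare. Chen and Frank [8] showed that a firm with state dependent prices faces the same problem.

For Poisson arrivals and exponential service, Borgs et al. [5] solved the problem in closed form. Their derivation starts from the geometric stationary distribution of the M/M/1/$k$ queue. No comparably simple distribution is available for the GI/GI/1/$k$ queue. Ordinary approximations are also too coarse, because the earning rates of neighboring thresholds can differ by an amount exponentially small in $k$.

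We show that the full stationary distribution is not needed. Three exact identities determine the earning rate from two boundary laws: the remaining service time when a customer is rejected, and the remaining interarrival time when the server is idle. Under light-tail and nonlattice assumptions, both laws converge fast enough to distinguish neighboring thresholds. For large valuations, the resulting formula gives the optimal threshold exactly unless its unrounded value is exponentially close to an integer. In that case it leaves two candidates.

Section 2 reviews earlier work, Section 3 gives the model, and Section 4 lists the results. Section 5 derives the threshold, and Section 6 treats the earning rate and asymptotics. Section 7 examines the limits of the formula.

## 2. Literature Review

### 2.1. Observable queues

The closest result is Theorem 1 of Borgs et al. [5], who also treat M/M/$s$ queues. We adopt their use of forward differences and of the Lambert W function [10]. Yechiali [20] established threshold optimality for GI/M/1 queues, and Wang [18] gave a general procedure for finding the threshold under exponential service. Oz [14] discusses admission to an observable M/G/1 queue. With both distributions general, Ward and Kumar [19] and Atar and Shifrin [3] construct asymptotically optimal policies for richer models. Their guarantees are on the diffusion scale and do not distinguish adjacent thresholds.

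### 2.2. Finite buffers

Baiocchi [4] found loss asymptotics for M/G/1/$k$ and GI/M/1/$k$ queues. Pihlsgård [15] did so for a GI/G/1 queue with bounded workload. Our problem bounds the number of customers. It also requires estimates of both the loss rate and the mean queue length that are uniform in the load.

### 2.3. Random walk methods

Correcting boundary formulas by limiting overshoots is the idea behind Siegmund's corrected diffusion approximation [16]. Lemma 1 below is a version of Stone's renewal estimate [17]. Uniform estimates of this kind appear in Chang [7], and we include a proof to control our constants. The identities in Section 5.2 are in the tradition of Marshall's waiting time formula (see [1, Ch. X]) and of the test function method of Braverman, Dai and Miyazawa [6]. To our knowledge, the boundary estimates of Lemma 2 and the resulting threshold formula are new.

## 3. The Model

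### 3.1. The queue and the earning rate

Interarrival and service times form two independent i.i.d. sequences of strictly positive variables, distributed as $A$ and $B$, with means $1/\lambda$ and $1/\mu$. Service is first come first served. A departure is processed before a simultaneous arrival. Put $\rho=\lambda/\mu$ and $\nu=\mu V/c$, and choose units in which $\mu=c=1$.

Under threshold $k$, let $\ell_k$ be the rate of rejections and $L_k$ the time average number in system. The firm charges each admitted customer her valuation minus her steady state expected delay cost, given the queue length she sees. By Little's law, revenue and social welfare both accrue at rate
$$\mathcal R(k)=\nu(\rho-\ell_k)-L_k .$$
As in [5], an *optimal threshold* $k^*$ is a maximizer of $\mathcal R$ over the positive integers. We do not consider policies that use other information, such as elapsed service times.

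### 3.2. Assumptions

Write $X=B-A$ and $z^\pm=\max(\pm z,0)$.

DEFINITION 1. For $0<\varepsilon<1$, the queue is *$\varepsilon$-regular* if:

1. $\mathbb Ee^{\theta X}=1$ for some $|\theta|\le1/\varepsilon$, with $\theta\ne0$ unless $\rho=1$;
2. $\mathbb Ee^{(\theta^++\varepsilon)B}\le1/\varepsilon$ and $\mathbb Ee^{(\theta^-+\varepsilon)A}\le1/\varepsilon$;
3. $\mathbb E[1-\cos(tX)]\ge\varepsilon$ for all $|t|\ge1$.

The third condition holds for some $\varepsilon$ whenever $A$ or $B$ has a density. Suppose also that both have some exponential moment, and vary the load by rescaling $A$. Then a single $\varepsilon$ works for all loads in a neighborhood of one.

### 3.3. The constants

Let $S_n$ be the random walk with steps distributed as $X$ and $S_0=0$. Let $H_+$ be its first positive value and $H_-$ the absolute value of its first negative value, each infinite if there is none. Let $Y_\pm$ have density proportional to
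$$\mathbb E\big[e^{\theta^\pm(H_\pm-y)};\ y<H_\pm<\infty\big],\qquad y>0. \tag{3.1}$$
Set
$$y_\pm=\mathbb EY_\pm,\qquad \alpha_\pm=\mathbb Ee^{\pm\theta Y_\pm},\qquad d=-\mathbb EX=\frac{1-\rho}{\rho}.$$
For $\rho\neq1$, our formula uses three constants $\sigma,g,h$, defined by
$$\sigma=\mathbb Ee^{-\theta A}=\frac1{\mathbb Ee^{\theta B}},\qquad
g=y_++\rho y_-+\frac{\rho\,\mathbb EB^2}{2}-\rho-1,\qquad
\sigma^h=\frac{\theta\alpha_-}{\sigma(1-\sigma)\alpha_+}. \tag{3.2}$$
For $\rho=1$ we have $\theta=0$ and $\sigma=1$. We then keep the definition of $g$, put $h=g$, and set
$$\begin{aligned}J={}&\tfrac12\big(\operatorname{Var}Y_+-\operatorname{Var}Y_-+y_-\operatorname{Var}A-y_+\operatorname{Var}B\big)\\&+\tfrac18(2-\mathbb EB^2)(\mathbb EB^2-2\mathbb EA^2)+\tfrac16\mathbb EB^3-\mathbb EB^2+1 .\end{aligned}$$
Finally, for every load, let
$$e_j(z)=\sum_{i\ge j}\frac{\theta^{i-j}z^i}{i!},\qquad v=\mathbb Ee_2(X).$$
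Then $d=\theta v$, and at load one $v=(\operatorname{Var}A+\operatorname{Var}B)/2$. None of these constants depends on $\nu$ or $k$.

## 4. Summary of results

The first three statements concern $\varepsilon$-regular queues and sufficiently large $\nu$.

- For $\rho\ne1$, define the *unrounded threshold*
$$x=G-\frac1{\ln\sigma}\,W_i\!\left(\frac{\sigma^{G}\ln\sigma}{1-\sigma}\right)-h-1,\qquad G=(1-\rho)\nu+h-g+\frac1{1-\sigma}. \tag{4.1}$$
Here $W_0\ge W_{-1}$ are the real branches of the inverse of $w\mapsto we^w$, with $i=0$ for $\rho<1$ and $i=-1$ for $\rho>1$. For $\rho=1$, define
$$x=\sqrt{2(v\nu+J)+\tfrac14}-h-\tfrac12. \tag{4.2}$$
Then $k^*=\lceil x+O(e^{-\delta x})\rceil$, with constants depending only on $\varepsilon$ (Theorem 1).

- The threshold $\lceil x\rceil$ loses only $O(e^{-\delta x})$ in earning rate. The optimal earning rate has an explicit expression of the same accuracy (Theorem 2).

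- For fixed distributions, $k^*$ is asymptotic to $(1-\rho)\nu$, $\sqrt{2v\nu}$ or $\log_\sigma\nu$, according as the load is below, at or above one. We also find the constant terms of $x$ (Theorem 3).

- In an M/D/1 queue, $\lceil x\rceil$ fails to be optimal for some arbitrarily large $\nu$ (Theorem 4). With Poisson arrivals, $\rho<1$ and a power service tail of index above two, even the law $k^*\sim(1-\rho)\nu$ fails (Theorem 5).

## 5. The Analysis

Throughout Sections 5 and 6 the queue is $\varepsilon$-regular. The positive constants $C,\delta$ may change from line to line. They and the constants in $O(\cdot)$ depend only on $\varepsilon$, except in Theorem 3. We write $A^{(j)}$ and $B^{(j)}$ for sums of $j$ fresh independent copies of $A$ and $B$. The integral of $f$ against a measure $\gamma$ is written $\gamma(f)$.

### 5.1. Overshoots

Let $\mathbb P_+$ and $\mathbb P_-$ be obtained by tilting each step of the walk by $e^{\theta^+X}$ and $e^{-\theta^-X}$, respectively. One of them is $\mathbb P$. Convexity gives $\mathbb E_+X\ge0\ge\mathbb E_-X$, and condition 2 gives $\mathbb E_\pm e^{\varepsilon|X|}\le C$.

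The likelihood ratios are bounded above and below on bounded sets. Truncating $X$ therefore shows that condition 3 holds under both measures, with $\delta$ in place of $\varepsilon$. Taking $t=1$ gives $\mathbb E_\pm|X|\ge\delta$, so $\mathbb E_+X^+\ge\delta$ and $\mathbb E_-X^-\ge\delta$. A second truncation gives
$$\mathbb P_\pm(\delta\le X\le C)\ge\delta,\qquad \mathbb P_\pm(-C\le X\le-\delta)\ge\delta. \tag{5.1}$$
Hence $A$ and $B$ each lie in $[\delta,C]$ with probability at least $\delta$, and $\rho,\sigma,v\in[\delta,C]$.

Recall that $d=\theta v$, and note that $1-\sigma=\theta\,\mathbb E\int_0^Ae^{-\theta t}dt$. For $\rho\neq1$, the numbers $\theta$, $1-\rho$, $1-\sigma$ and $-\ln\sigma$ thus have the same sign, and their ratios lie in $[\delta,C]$.

For $f\in C^1[0,\infty)$, put
$$\|f\|_\pm=\sup_{y\ge0}\frac{|f'(y)|e^{-\theta^\pm y}}{1+y},\qquad K_\pm f(z)=\mathbb E\big[f(|z+S_T|);\,T<\infty\big],$$
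where $T$ is the first $n\ge0$ with $\pm(z+S_n)>0$.

LEMMA 1. *We have $\mathbb Ee^{(\theta^\pm+\varepsilon/2)Y_\pm}\le C$. There is $\delta_0\in(0,\varepsilon/2]$, depending only on $\varepsilon$, such that $\mathbb Ef(Y_\pm)=0$ implies*
$$|K_\pm f(z)|\le C\|f\|_\pm\, e^{\pm(\theta^\pm+\delta_0)z}\qquad(z\in\mathbb R).$$

Proof. By symmetry, consider the upper sign. Under $\mathbb P_+$, the height $H=H_+$ is finite almost surely. By the duality lemma [11, Ch. XII], the expected occupation measure of the walk before it becomes positive is the renewal measure of its weak descending ladder heights. By (5.1), this measure gives every unit interval mass at most $C$. Therefore
$$\mathbb P_+(H>y)\le C\sum_{j\ge0}\mathbb P_+(X>y+j)\le Ce^{-\varepsilon y}.$$
Also $\mathbb P_+(H\ge\delta)\ge\delta$, so $m=\mathbb E_+H\in[\delta,C]$. The density (3.1) is proportional to $e^{-\theta^+y}\mathbb P_+(H>y)$, which proves the moment bound.

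Let $\chi(\zeta)=\mathbb E_+e^{-\zeta H}$. The Wiener–Hopf factorization [11, Ch. XVIII] writes $1-\mathbb E_+e^{-itX}$ as $1-\chi(it)$ times a factor of modulus at most two. With $1-\cos(nu)\le n^2(1-\cos u)$, this gives
$$|1-\chi(it)|\ge\delta\min(1,t^2).$$
Both $\chi'$ and $\chi''$ are bounded by $C$ on $\operatorname{Re}\zeta\ge-\varepsilon/2$. Use Taylor's formula near zero and the bound on $\chi'$ elsewhere. This gives $\kappa\in(0,\varepsilon/2]$, depending only on $\varepsilon$, with
$$|1-\chi(\zeta)|\ge\delta\min(1,|\zeta|)\qquad(|\operatorname{Re}\zeta|\le\kappa).$$

Let $U$ be the renewal function of $H$, including the renewal at zero, with $U(t)=0$ for $t<0$. The Laplace transform of $\int_0^tU$ is $1/(\zeta^2(1-\chi(\zeta)))$. Moving its inversion contour from $\operatorname{Re}\zeta=\kappa$ to $\operatorname{Re}\zeta=-\kappa$ yields
$$\int_0^tU=\frac{t^2}{2m}+bt+b'+O(e^{-\kappa t}),\qquad b=\frac{\mathbb E_+H^2}{2m^2},$$
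for a constant $b'$. Since $U$ is monotone, left and right difference quotients with step $e^{-\kappa t/2}$ give
$$|U(t)-t/m-b|\le Ce^{-\kappa t/2}$$
for $t\ge1$. After increasing $C$, this holds for all real $t$.

Let $Z_t$ be the overshoot above level $t\ge0$, and let $Z_\infty$ have density $\mathbb P_+(H>y)/m$. From $\mathbb P_+(Z_t>y)=\mathbb E_+[U(t)-U(t+y-H);H>y]$ we obtain
$$|\mathbb P_+(Z_t>y)-\mathbb P_+(Z_\infty>y)|\le Ce^{-\kappa t/2-\varepsilon y}. \tag{5.2}$$
Suppose $\|f\|_+\le1$ and $\mathbb Ef(Y_+)=0$, so that $|f(0)|\le C$. The function $\bar f(y)=e^{-\theta^+y}f(y)$ satisfies $|\bar f|+|\bar f'|\le C(1+y)^2$ and $\mathbb E_+\bar f(Z_\infty)=0$. A change of measure gives
$$K_+f(-t)=e^{-\theta^+t}\,\mathbb E_+\bar f(Z_t).$$
Integrating (5.2) against $|\bar f'|$ proves the claim for $z\le0$, with $\delta_0=\kappa/2$. For $z>0$ it follows from $K_+f(z)=f(z)$. □

### 5.2. The two boundaries

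Fix $k$. While the server is busy, describe the system by $(n,\xi)$, where $n$ is the number present and $\xi$ is the remaining service time minus the remaining interarrival time. This pair is constant between events. If idle periods are skipped, its successive values form a Markov chain with kernel $P$:

| State | Event | Next state |
|---|---|---|
| $n<k,\ \xi>0$ | admission | $(n+1,\xi-A)$ |
| $n=k,\ \xi>0$ | rejection | $(k,\xi-A)$ |
| $n>1,\ \xi\le0$ | departure | $(n-1,\xi+B)$ |
| $n=1,\ \xi\le0$ | departure, idle time $-\xi$, admission | $(1,B-A)$ |

The last transition is a regeneration. We first check integrability over a cycle.

By (5.1), there are $a_*>b_*$ with $\mathbb P(A\ge a_*)>0$ and $\mathbb P(B\le b_*)>0$. From the start of any service, a run of such interarrival and service times empties the system, provided its length exceeds a number depending only on $k,a_*,b_*$. Thus the number of services per cycle has a geometric tail.

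A visit with $\xi>0$ ends in an arrival during a service of length $B\ge\xi$. Given $B$ and the history before that service, the expected number of such arrivals is at most a constant times $1+B$. By Wald's argument and condition 2, the sum of $e^{(\theta^++\varepsilon/2)\xi}$ over these visits has finite mean per cycle. In particular, the number of arrivals and the cycle duration have finite means. Exchanging $A$ and $B$ handles the visits with $\xi\le0$.

Let $\pi$ be the measure giving the long run rate of visits per unit time. It is finite and invariant, and so
$$\pi(PF-F)=0 \tag{5.3}$$
whenever $|F(n,\xi)|$ is at most a multiple of $e^{(\theta^++\varepsilon/2)\xi}+e^{-(\theta^-+\varepsilon/2)\xi}$. All test functions below satisfy this bound.

We need three measures.

- $\gamma(dy)$ is the rate of rejections with remaining service time in $dy$. Its mass is $\ell=\ell_k$.
- $\eta(dy)$ is the fraction of time spent idle with remaining interarrival time in $dy$. Its mass is $p=1-\rho+\ell$.
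- $w(dz)$ is the rate of admissions with waiting time in $dz$. Its mass is $\rho-\ell$. If $q$ is its first moment, then $L_k=q+\rho-\ell$.

For a locally absolutely continuous function $Q$, put
$$\mathcal LQ(z)=\mathbb EQ(z+X)-Q(z),\qquad D_Q(y)=\mathbb E\big[Q(y+B^{(k-1)})-Q(y+B^{(k-1)}-A)\big].$$
Take $F(n,\xi)=\mathbb EQ(\xi+B^{(n-1)})$. In the four rows of the table, $PF-F$ equals, in order,
$$\mathbb E\mathcal LQ(\xi+B^{(n-1)}),\qquad -D_Q(\xi),\qquad 0,\qquad \mathcal LQ(0)+Q(0)-Q(\xi).$$
A customer admitted in the first row waits $\xi+B^{(n-1)}$, and one admitted in the last row does not wait. Hence (5.3) becomes
$$w(\mathcal LQ)+\int Q'(-y)\,\eta(dy)=\gamma(D_Q). \tag{5.4}$$

The next lemma identifies the two boundary measures. Write
$$s_+=\min(1,\sigma),\qquad s_-=\min(1,1/\sigma),\qquad s=s_+s_-.$$

LEMMA 2. *For every $k\ge1$ and every $f$ with the relevant seminorm finite,*
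$$|\gamma(f)-\ell\,\mathbb Ef(Y_+)|\le C\|f\|_+\,p\,s_+^ke^{-\delta k},$$
$$|\eta(f)-p\,\mathbb Ef(Y_-)|\le C\|f\|_-\,\ell\,s_-^ke^{-\delta k}.$$

Proof. We have $s_+=\mathbb Ee^{-\theta^+A}$ and $s_-=\mathbb Ee^{-\theta^-B}$. Since $A$ and $B$ lie in $[\delta,C]$ with probability at least $\delta$,
$$\mathbb Ee^{-(\theta^++\delta_0)A}\le s_+e^{-\delta},\qquad \mathbb Ee^{-(\theta^-+\delta_0)B}\le s_-e^{-\delta}. \tag{5.5}$$

For the first bound, assume $\mathbb Ef(Y_+)=0$ and $\|f\|_+\le1$. Define
$$\Phi(z)=\sum_{j\ge0}\mathbb EK_+f(z-A^{(j)}),\qquad F(n,\xi)=\mathbb E\Phi(\xi-A^{(k-n)}).$$
Lemma 1 and (5.5) give $|\Phi(z)|\le Ce^{(\theta^++\delta_0)z}$. Conditioning on the first step shows that $\mathcal LK_+f=0$ on $(-\infty,0]$, so $\mathcal L\Phi=0$ there too. For $y>0$, telescoping gives $\Phi(y)-\mathbb E\Phi(y-A)=f(y)$.

Consequently $PF-F$ vanishes in the first and third rows and equals $-f(\xi)$ in the second. In the fourth row, both $PF$ and $F$ are $O(s_+^ke^{-\delta k})$. That row occurs at rate at most $Cp$, because the mean idle period is at least $\mathbb EX^-\ge\delta$. Now (5.3) gives the first bound.

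For the second, assume $\mathbb Ef(Y_-)=0$ and $\|f\|_-\le1$. Let
$$Q(z)=-\int_z^\infty K_-f(t)\,dt.$$
Then $\mathcal LQ=0$ on $[0,\infty)$ and $Q'(-y)=f(y)$ for $y>0$, so (5.4) reads $\eta(f)=\gamma(D_Q)$. Lemma 1 gives $|Q(z)|\le Ce^{-(\theta^-+\delta_0)z}$. By (5.5) and condition 2, $|D_Q(y)|\le Cs_-^ke^{-\delta k}$ for all $y\ge0$. □

### 5.3. The earning rate

We first note that
$$|h|\le C,\qquad |g-h|\le C|\theta|. \tag{5.6}$$
Lemma 1 bounds $g$, and it bounds $h$ when $\theta$ is bounded away from zero. For small $\theta\neq0$, Taylor expansion gives
$$\ln\alpha_\pm=\pm\theta y_\pm+O(\theta^2),\qquad \ln\sigma=-\theta+O(\theta^2),$$
$$\frac{1-\sigma}\theta=1+\theta\Big(v-\frac{\mathbb EA^2}2\Big)+O(\theta^2).$$
Since $v=\mathbb EX^2/2+O(|\theta|)$, definition (3.2) yields $h=y_++y_-+\mathbb EB^2/2-2+O(|\theta|)$. This proves (5.6). Fix an integer $k_0\ge2|h|+2$ depending only on $\varepsilon$.

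Let $\mathcal Q$ be the span of $1,z,z^2,e^{\theta z}$, with $z^3$ replacing $e^{\theta z}$ when $\theta=0$. For $Q\in\mathcal Q$, the function $\mathcal LQ(z)=b_0+b_1z$ is affine. Replacing the boundary laws in (5.4) by those of $Y_\pm$ gives equations for three unknowns $\tilde\ell,\tilde p,\tilde q$:
$$b_0(\rho-\tilde\ell)+b_1\tilde q+\tilde p\,\mathbb EQ'(-Y_-)=\tilde\ell\,\mathbb ED_Q(Y_+)\qquad(Q\in\mathcal Q). \tag{5.7}$$
We solve them first and then bound the effect of the replacement. Put $\tilde L=\tilde q+\rho-\tilde\ell$.

The choice $Q=z$ gives $\tilde p=1-\rho+\tilde\ell$. The choice $Q=z^2/2$ gives
$$d\,\tilde q=(\rho-\tilde\ell)\frac{\mathbb EX^2}2-\tilde p\,y_--\tilde\ell\Big(\frac{y_++k-1}\rho-\frac{\mathbb EA^2}2\Big). \tag{5.8}$$
If $\rho\ne1$, then $Q=e^{\theta z}$ gives $\tilde\ell=\sigma^{k+h}\tilde p$. Therefore
$$\tilde\ell_k=\frac{1-\rho}{\sigma^{-k-h}-1},\qquad \tilde L_k=L_*-\frac{k+g}{\sigma^{-k-h}-1},\qquad L_*=\rho+\frac{\rho\,\mathbb EX^2}{2d}-\rho y_-. \tag{5.9}$$

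If $\rho=1$, then (5.8) gives $\tilde\ell=v/(k+h)$. With $Z=Y_++B^{(k-1)}$, the choice $Q=z^3/6$ gives
$$v\tilde q+\frac{\mathbb EX^3}6=\tilde\ell\left(\frac{\mathbb EZ^2-\mathbb EZ\,\mathbb EA^2-\mathbb EY_-^2}{2}+\frac{\mathbb EA^3+\mathbb EX^3}6\right).$$
Insert $\mathbb EZ=y_++k-1$ and $\operatorname{Var}Z=\operatorname{Var}Y_++(k-1)\operatorname{Var}B$, and collect powers of $k+h$. The result is
$$\tilde\ell_k=\frac v{k+h},\qquad \tilde L_k=L_*+\frac{k+h}2+\frac J{k+h},\qquad L_*=\frac{3-\mathbb EA^2}2-y_--\frac{\mathbb EX^3}{6v}. \tag{5.10}$$

LEMMA 3. *For $k\ge k_0$, we have $|\ell_k-\tilde\ell_k|+|L_k-\tilde L_k|\le Cs^ke^{-\delta k}$.*

Proof. Note that $p-\tilde p=\ell-\tilde\ell$. Powers of $k$ can be absorbed by decreasing $\delta$.

*Case 1: $|\theta|k\ge1$.* Apply (5.4) with $Q=e^{\theta z}$ and use Lemma 2. Since $\sigma^ks_-^k=s_+^k$,
$$(1-\sigma^{k+h})(\ell-\tilde\ell)=\ell-\sigma^{k+h}p=O(s_+^ke^{-\delta k}).$$
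In this case $|1-\sigma^{k+h}|\ge\delta s_-^{-k}$, which proves the bound on $\ell-\tilde\ell$. Together with (5.9), it also gives $\ell\le Cs_+^k$ and $p\le Cs_-^k$. Both errors in Lemma 2 are thus $O(s^ke^{-\delta k})$ for $f(y)=y$.

Now subtract (5.8) from (5.4) with $Q=z^2/2$. This gives $d(q-\tilde q)=O(ks^ke^{-\delta k})$. Since $1/|d|\le Ck$, the claim follows.

*Case 2: $|\theta|k<1$.* Now $\sigma^k$ and $s^k$ lie in $[\delta,C]$. To avoid dividing by $\theta$, use the functions $e_2,e_3\in\mathcal Q$. They satisfy
$$\mathcal Le_2=v,\qquad \mathcal Le_3(z)=vz+\mathbb Ee_3(X).$$
For either choice of $Q$, we have $|Q''(z)|\le(1+|z|)\max(1,e^{\theta z})$ and
$$D_Q'(y)=\mathbb E\int_0^AQ''(y+B^{(k-1)}-t)\,dt.$$
Hence $\|Q'(-\,\cdot)\|_-\le C$ and $\|D_Q\|_+\le Ck$. By Lemma 2, the true triple $(\ell,p,q)$ satisfies (5.7) for these two functions up to an error $O(ke^{-\delta k})$.

After eliminating $\tilde p$, the equation for $e_2$ has the form
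$$\Lambda\tilde\ell=v\rho+(1-\rho)\mathbb Ee_1(-Y_-)=v\rho\alpha_-,$$
where $\Lambda=v-\mathbb Ee_1(-Y_-)+\mathbb ED_{e_2}(Y_+)$. Formulas (5.9) and (5.10) give $0<\tilde\ell\le C$. Thus $\Lambda\ge\delta$, and $\ell-\tilde\ell=O(ke^{-\delta k})$. In the equation for $e_3$, the coefficient of $\tilde q$ is $v\ge\delta$ and the other coefficients are $O(k^2)$. Hence $q-\tilde q=O(k^3e^{-\delta k})$. □

### 5.4. The forward difference

Let $\tilde{\mathcal R}(k)=\nu(\rho-\tilde\ell_k)-\tilde L_k$ and $\omega_k=\tilde\ell_k-\tilde\ell_{k+1}$. Subtraction in (5.9) and (5.10) gives
$$\tilde{\mathcal R}(k+1)-\tilde{\mathcal R}(k)=\omega_k\,(\nu-N(k)), \tag{5.11}$$
where
$$N(t)=\begin{cases}\dfrac1{1-\rho}\left(t+g-\dfrac{\sigma(1-\sigma^{t+h})}{1-\sigma}\right),&\rho\ne1,\\[3mm] \dfrac1v\left(\dfrac{(t+h)(t+h+1)}2-J\right),&\rho=1.\end{cases}$$

For $\rho\ne1$, the number $\sigma\ln\sigma/(\sigma-1)$ lies between $1$ and $\sigma$. Thus $N'(t)=(1-\sigma^{t+h+u})/(1-\rho)$ for some fixed $u\in(0,1)$. For $\rho=1$, we have $N'(t)=(t+h+\frac12)/v$. In both cases $N$ is strictly convex.

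By (5.6) and Lemma 1, $|N(-h)|\le C$. Since $|N'|\le C$ on $[-h,k_0]$, also $|N(k_0)|\le C$. The formulas for $N'$ and convexity now give, for $t\ge k_0$,
$$\delta\le N'(t)\le Ct\max(1,\sigma^t),\qquad N(t)\le CtN'(t). \tag{5.12}$$

We also have $\omega_k\ge\delta s^k/k^2$ for $k\ge k_0$. This is immediate when $\rho=1$. Otherwise it follows from
$$-\frac{\partial\tilde\ell_t}{\partial t}=\frac{|1-\rho|\,|\ln\sigma|\,s^{t+h}}{(1-s^{t+h})^2}\ge\frac{|1-\rho|}{|\ln\sigma|}\cdot\frac{s^{t+h}}{(t+h)^2}.$$
The error in Lemma 3 is therefore exponentially small even relative to $\omega_k$.

THEOREM 1. *For each $\varepsilon\in(0,1)$ there are $\nu_0,C,\delta>0$ with the following property. For every $\varepsilon$-regular GI/GI/1 queue and every $\nu\ge\nu_0$, the number $x$ in (4.1) or (4.2) is real and at least $\delta\ln\nu$. An optimal threshold exists, and every optimal threshold satisfies*
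$$\big\lceil x-Ce^{-\delta x}\big\rceil\ \le\ k^*\ \le\ \big\lceil x+Ce^{-\delta x}\big\rceil .$$
*In particular, $k^*=\lceil x\rceil$ unless $x$ is within $Ce^{-\delta x}$ of an integer.*

Proof. For large $\nu_0$, the equation $N(t)=\nu$ has exactly one solution in $(k_0,\infty)$. By convexity it is the largest real solution, and by (5.12) it is at least $\delta\ln\nu$. For $\rho=1$ it is (4.2). For $\rho\ne1$, put $z=(G-t-h-1)\ln\sigma$. The equation becomes
$$ze^z=\frac{\sigma^G\ln\sigma}{1-\sigma}.$$
The larger $t$ corresponds to the larger $z$ when $\sigma<1$, and to the smaller $z$ when $\sigma>1$. This gives (4.1). Thus $N(x)=\nu$ in all cases.

By Lemma 3, (5.11) and the bound on $\omega_k$, there are $C_1,\delta_1$ such that for $k\ge k_0$ and $\nu\ge1$,
$$\left|\frac{\mathcal R(k+1)-\mathcal R(k)}{\omega_k}-(\nu-N(k))\right|\le C_1\nu e^{-\delta_1k},\qquad
\left|\frac{\ell_k-\ell_{k+1}}{\omega_k}-1\right|\le C_1e^{-\delta_1k}. \tag{5.13}$$
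Fix an integer $k_1\ge k_0$ with $C_1e^{-\delta_1k_1}\le\frac12$.

*Small thresholds.* The rejection rate is nonincreasing in $k$. To see this, give two systems the same arrivals, and give their $j$th admitted customers the same service time. Under threshold $k$, admission $j$ is the first arrival that follows admission $j-1$ and does not precede departure $j-k$. By induction, every admission and departure occurs no later under the larger threshold. Hence, for $k\le k_1$,
$$\mathcal R(k_1+1)-\mathcal R(k)\ge\nu\omega_{k_1}/2-(k_1+1).$$
This is positive if $\nu_0$ is large, so no such $k$ is optimal.

*Thresholds below $x$.* Suppose $k_1\le k<x$ and $\mathcal R(k+1)\le\mathcal R(k)$. By convexity and (5.13),
$$(x-k)N'(k)\le\nu-N(k)\le C_1\nu e^{-\delta_1k}\le\nu/2.$$
Thus $N(k)\ge\nu/2$, and (5.12) gives $N'(k)\ge\nu/(Ck)$. It follows that $x-k\le Cke^{-\delta_1k}$. In particular $x-k\le C$, and so $x-k\le Ce^{-\delta x}$.

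*Thresholds above $x$.* Suppose $k>x$ and $\mathcal R(k+1)\ge\mathcal R(k)$. Then
$$(k-x)\frac{\nu}{Cx}\le(k-x)N'(x)\le N(k)-\nu\le C_1\nu e^{-\delta_1x},$$
so $k-x\le Ce^{-\delta x}$.

After increasing $C$, the forward difference of $\mathcal R$ is positive for $k_1\le k<x-Ce^{-\delta x}$ and negative for $k\ge x+Ce^{-\delta x}$. This proves existence and both bounds. □

For an M/M/1 queue, memorylessness makes both errors in Lemma 2 zero, so $\mathcal R=\tilde{\mathcal R}$ for all $k\ge1$. Here $\sigma=\rho$, $g=h=1$ and $N(0)=1$, with $v=1$ and $J=0$ at load one. Equation (5.11) then shows that $\lceil x\rceil$ is optimal for every $\nu>1$. This is Theorem 1 of [5].

## 6. Results: The constants, the earning rate and the growth of $k^*$

### 6.1. Evaluating the constants

Integrating (3.1) expresses the transforms of $Y_\pm$ through those of $H_\pm$. The Wiener–Hopf factorization, normalized at $\zeta=0$, then becomes
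$$\mathbb Ee^{\zeta Y_+}\,\mathbb Ee^{-\zeta Y_-}=\frac{\mathbb Ee^{\zeta X}-1}{v\,\zeta(\zeta-\theta)},\qquad -\theta^--\varepsilon<\zeta<\theta^++\varepsilon. \tag{6.1}$$
Let $\rho\ne1$ and $\beta=\mathbb E[Xe^{\theta X}]$. Evaluating (6.1) at $\theta$ and differentiating it at zero give
$$\alpha_+\alpha_-=\frac\beta d,\qquad y_+-y_-=\frac1\theta-\frac{\mathbb EX^2}{2d}.$$
It is therefore enough to know one of the two laws. Under Poisson arrivals, $Y_-$ is exponential with rate $\rho$. Under exponential service, $Y_+$ is exponential with rate one. In these cases the constants are elementary once $\theta$ is known:

| Queue | $\sigma$ | $\sigma^h$ | $g$ |
|---|---|---|---|
| M/G/1 | $\dfrac{\rho}{\rho+\theta}$ | $\dfrac{1-\rho}{\beta}$ | $\dfrac1\theta-\rho-\dfrac{\rho^2\mathbb EB^2}{2(1-\rho)}$ |
| GI/M/1 | $1-\theta$ | $\dfrac{\rho\sigma\beta}{1-\rho}$ | $\dfrac{\rho^2\mathbb EA^2}{2(1-\rho)}-\dfrac\rho\theta$ |

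For general distributions with $\rho<1$, the law of $Y_-$ is the stationary excess law of $H_-$. The classical mean waiting time formula and the Spitzer–Baxter identities [1, Chs. VIII and X] state that
$$y_-=\frac{\mathbb EX^2}{2d}-\sum_{n\ge1}\frac{\mathbb ES_n^+}n,\qquad \alpha_-=\frac1{\theta d}\exp\Big(-\sum_{n\ge1}\frac{\mathbb E\min(1,e^{\theta S_n})}n\Big).$$
For $\rho>1$, the same formulas applied to $-X$ give $y_+$ and $\alpha_+$.

### 6.2. The optimal earning rate

Borgs et al. found that the M/M/1 earning rate at the unrounded threshold is $\nu-x-1$. In our setting only the additive constant changes.

THEOREM 2. *Under the assumptions of Theorem 1,*
$$0\le\mathcal R(k^*)-\mathcal R(\lceil x\rceil)\le Ce^{-\delta x},\qquad \mathcal R(k^*)=\tilde{\mathcal R}(\lceil x\rceil)+O(e^{-\delta x}).$$
*Moreover $\tilde{\mathcal R}(x)=\nu-x-r$, where $r=L_*+g-\sigma/(1-\sigma)$ for $\rho\ne1$, and $r=L_*+h+\frac12$ for $\rho=1$.*

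Proof. By (5.12), $\nu s^x=N(x)s^x\le Cx^2$. Lemma 3 therefore gives $\mathcal R(k)-\tilde{\mathcal R}(k)=O(e^{-\delta x})$ at both $k=k^*$ and $k=\lceil x\rceil$. The first of these maximizes $\mathcal R$. By (5.11), the second maximizes $\tilde{\mathcal R}$ over integers $k\ge k_0$. Both estimates follow.

For $\rho\ne1$, put $M=(1-\rho)\nu-g-x$. Then
$$\tilde{\mathcal R}(x)=\rho\nu-L_*-\frac{M}{\sigma^{-x-h}-1}.$$
The equation $N(x)=\nu$ says that $M=-\sigma(1-\sigma^{x+h})/(1-\sigma)$. The last term, with its sign, thus equals $M+\sigma/(1-\sigma)$, which gives the identity. For $\rho=1$, substitute $(v\nu+J)/(x+h)=(x+h+1)/2$ into $\tilde{\mathcal R}(x)$. □

### 6.3. Asymptotic analysis

THEOREM 3. *For a fixed $\varepsilon$-regular queue, as $\nu\to\infty$, we have $k^*=\lceil x+o(1)\rceil$, where*
$$x=\begin{cases}(1-\rho)\nu-g+\dfrac{\sigma}{1-\sigma}+O(\sigma^{(1-\rho)\nu}),&\rho<1,\\[2mm]
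\sqrt{(\operatorname{Var}A+\operatorname{Var}B)\,\nu}-h-\tfrac12+O(\nu^{-1/2}),&\rho=1,\\[2mm]
\log_\sigma\big((\sigma-1)(\rho-1)\nu\big)-h-1+O(\nu^{-1}\ln\nu),&\rho>1.\end{cases}$$

Proof. Theorem 1 gives $x\to\infty$ and the first assertion. The case $\rho=1$ follows from (4.2). Otherwise,
$$G-x-h-1=\frac{\sigma^{x+h+1}}{1-\sigma}.$$
If $\rho<1$, the right side tends to zero. Hence $x=(1-\rho)\nu+O(1)$, and substituting this back gives the expansion. If $\rho>1$, the equation reads $\sigma^{x+h+1}=(\sigma-1)((\rho-1)\nu+x+O(1))$. Thus $x=O(\ln\nu)$, and taking logarithms finishes the proof. □

## 7. Limits of the formula

Both examples in this section have Poisson arrivals. Let $\varphi(z)=\mathbb Ee^{-\rho B(1-z)}$, and define $u_j$ by
$$\sum_{j\ge0}u_jz^j=\frac{\varphi(z)}{\varphi(z)-z}.$$
The classical solution of the M/G/1/$k$ queue (see [12]) states that, for $j<k$, the stationary probability of at most $j$ customers is $u_j/(1+\rho u_{k-1})$. Therefore
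$$\mathcal R(k)=\nu-k-\frac{\nu-\sum_{j<k}u_j}{1+\rho u_{k-1}}. \tag{7.1}$$

### 7.1. Deterministic service

Take $B=1$ and $\rho=1$. Equation (6.1) gives $y_+=1/3$ and $\operatorname{Var}Y_+=1/18$. Hence $v=1/2$, $h=-1/6$ and $J=-13/72$, so
$$x=\sqrt{\nu-\tfrac19}-\tfrac13,\qquad N(k)=\big(k+\tfrac13\big)^2+\tfrac19 .$$
By (7.1), the true forward difference at $k$ is a positive multiple of $\nu-\nu_k$, where
$$\nu_k=\sum_{j<k}u_j+\frac{1+u_{k-1}}{u_k-u_{k-1}},\qquad u_j=\sum_{n=0}^j\frac{(-n)^{j-n}}{(j-n)!}\,e^n .$$
The true and predicted switching points are already close for small $k$:

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\nu_k$ | 2.1640 | 5.6227 | 11.2304 | 18.8888 |
| $N(k)$ | 1.8889 | 5.5556 | 11.2222 | 18.8889 |

THEOREM 4. *In the M/D/1 queue with $\rho=1$, there are arbitrarily large $\nu$ for which $\lceil x\rceil$ is not optimal.*

Proof. Each $u_j$ is a monic polynomial of degree $j$ in $e$, with rational coefficients. For $k\ge2$, the number $\nu_k$ is thus a nonconstant rational function of $e$ with rational coefficients. Since $e$ is transcendental and $N(k)$ is rational, $\nu_k\ne N(k)$. Choose $\nu$ strictly between them and close to $N(k)$. Then $\lceil x\rceil$ is the strictly worse of the thresholds $k$ and $k+1$. □

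### 7.2. Heavy-tailed service

THEOREM 5. *Consider an M/G/1 queue with $\rho<1$ and $\mathbb P(B>t)\sim Kt^{-a}$, where $K>0$ and $a>2$. An optimal threshold exists for all large $\nu$, and*
$$\lim_{\nu\to\infty}\frac{k^*}{\nu}=(1-\rho)\,\frac{\rho(a-1)}{1+\rho(a-2)}<1-\rho .$$

Proof. Let $\tau_j$ be the stationary probability of at least $j$ customers when there is no threshold. The Pollaczek–Khinchine formula gives $\tau_j=1-(1-\rho)u_{j-1}$. The stationary response time has a tail asymptotic to a positive multiple of $t^{1-a}$ [9], and $\tau_j$ is asymptotic to that tail at $j/\rho$ [2]. Hence $\tau_j\sim K'j^{1-a}$ for some $K'>0$.

Put $\Delta(k)=\mathcal R(k)-\rho\nu+\sum_{j\ge1}\tau_j$. By (7.1),
$$\Delta(k)=\sum_{j>k}\tau_j-\frac{\rho\tau_k}{1-\rho\tau_k}\Big((1-\rho)\nu-k+\sum_{j=1}^k\tau_j\Big).$$
Uniformly for $t=k/\nu$ in compact subsets of $(0,\infty)$,
$$\frac{\Delta(k)}{K'\nu^{2-a}}=\Big(\rho+\frac1{a-2}\Big)t^{2-a}-\rho(1-\rho)t^{1-a}+o(1).$$
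The limiting function has a unique maximum, which is positive and is attained at the stated value.

It remains to exclude small and large $t$. For all $k\ge1$,
$$\Delta(k)\le\tau_k\big(K''k-\rho(1-\rho)\nu\big),$$
with $K''$ independent of $k$ and $\nu$. This is negative when $t$ is small. After division by $\nu^{2-a}$, it is at most a constant times $t^{2-a}$, which is small when $t$ is large. Thus maximizers exist for large $\nu$, and $k^*/\nu$ stays in a compact subset of $(0,\infty)$. The uniform convergence finishes the proof. □

Since $a$ may be arbitrarily large, no finite number of service moments guarantees even the leading term in Theorem 3.

## 8. Further work

Our proof uses the one-dimensional phase $\xi$ and so does not cover GI/GI/$s$ queues. Extending the multiserver formula of [5] would require an analogue of Lemma 2 with several remaining service times. We have also not given numerical values for $\nu_0$, $C$ and $\delta$, although the M/D/1 example suggests that the formula is useful at small thresholds. A further question is how much the firm gains when admission may depend on the elapsed service time.
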